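# Decentralized Kernel Learning with an Optimal Number of Bits on Every Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ networked agents that hold $T$ samples in total and learn a regression function in a reproducing kernel Hilbert space. The generalization theorem for COKE (Xu et al., 2021) gives excess risk $O(T^{-1/2})$ in the limit of infinitely many real-valued messages. We replace this limit by a finite number of bits and show that the number is optimal. Under the usual capacity condition with exponent $\gamma\in(0,1]$, a polynomial-time algorithm attains the minimax risk $O(T^{-1/(1+\gamma)})$ with $O(\Gamma T^{\gamma/(1+\gamma)})$ bits over the whole network once $T\ge N^{1+1/\gamma}$. Here $\Gamma$ is the sum of the packing numbers of the graph. The input distribution is unknown, and no logarithmic factors are hidden. A second algorithm covers $\gamma=1$ for all $N$ and $T$. On every connected graph we prove a matching lower bound for arbitrary interactive protocols, under the least favorable division of the samples. For $T\ge N^{2+1/\gamma}$, these results determine the risk at every bit budget up to constants.

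**Keywords:** Decentralized nonparametric learning, random features, quantization, communication complexity, minimax rates.

## 1. Introduction

Random features (RF) give networked agents a common parameter vector, which lets them train a kernel predictor without exchanging samples. Xu et al. (2021) use this idea in COKE, a decentralized ADMM method that skips transmissions when an update is small. Their Theorem 3 shows that about $\sqrt T$ features, times a logarithm, give excess risk $O(T^{-1/2})$ as the number of iterations tends to infinity. The theorem does not bound the communication, and its rate does not improve when the kernel spectrum decays quickly. Their Remark 2 notes the difficulty of finding an explicit tradeoff between communication and accuracy.

We determine that tradeoff over all protocols. There are two obstacles. First, the precision needed in each direction depends on an unknown and ill-conditioned covariance, so ordinary rounding pays a logarithm of the condition number. Second, rounding errors accumulate along the network, and a lower bound based on a single cut cannot detect this.

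### 1.1 Related work

**Centralized kernel learning.** The rate $T^{-1/(1+\gamma)}$ is classical (Caponnetto and De Vito, 2007). Rudi and Rosasco (2017) attain it with random features. Lanthaler and Nelsen (2023) remove the logarithm from the feature count when $\gamma=1$. Our contribution concerns the communication needed for these rates.

**Decentralized kernel learning.** Richards et al. (2020) obtain minimax rates for distributed gradient descent when the local samples are sufficiently large. In our setting they require $\gamma>1/2$, and each agent sends about $T^{1/(1+\gamma)}$ real numbers in each of $T^{1/(1+\gamma)}$ iterations. Yang et al. (2024) use data-dependent features, and Chang et al. (2026) develop ADMM methods for quantile loss. Our first algorithm starts from the averaging of local ridge estimators (Zhang et al., 2015). Our second starts from minibatch proximal updates (Wang et al., 2017).

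**Learning under bit constraints.** Zhu and Lafferty (2018) find the tradeoff for the white noise model with a known basis and a fusion center. The three exponents in our Theorem 5 appear there. Zaman and Szabó (2022) treat further models with a fusion center, up to logarithmic factors. Acharya et al. (2019) pass a compressed iterate from machine to machine, and use $\tilde O(NT)$ bits for norm-bounded Euclidean linear models with Lipschitz loss.

**Information loss in networks.** Yang et al. (2016) prove that distortion accumulates when sums are computed along a tree. Braverman et al. (2020, 2024) prove logarithmic information bounds for the coin problem in data streams. Lemma 6 below adapts their telescoping of conditional information to general graphs. Lemma 8 is a variant of an inequality of Barnes and Özgür (2021).

### 1.2 Contributions

- We attain risk $O(T^{-1/(1+\gamma)})$ with $O(\Gamma T^{\gamma/(1+\gamma)})$ bits. All agents round to one fixed grid, and each compensates its rounding errors using its own data. No covariance information is transmitted.
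- We attain the rate of Xu et al. (2021) with $\lceil\sqrt T\rceil$ features and $O(\Gamma\sqrt T)$ bits, for all $N$ and $T$ and without balanced sample sizes.
- We prove that the factor $\Gamma$ is necessary on every graph, under the least favorable division of the samples. This holds even if the protocol may lose an arbitrary constant factor in risk.
- We determine the risk at every bit budget, up to constants.

### 1.3 Organization and notation of the paper

**Organization.** Section 2 defines the model, Section 3 gives the algorithms, and Section 4 states the guarantees. Section 5 concludes, and the appendices contain the proofs.

**Notation.** For vectors, $\|\cdot\|$ is the Euclidean norm. For functions, it is the $L^2$ norm under the input distribution. We write $\log$ for $\log_2$ and measure information in bits. The constants $c,C>0$ may change from line to line. Unless stated otherwise, they depend only on $\gamma$ and $Q$ in Assumption 3.

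## 2. Problem Statement

Let $\mathcal G$ be a connected undirected graph with agent set $\mathcal N$, size $N\ge2$ and diameter $D$. Agent $i$ holds $T_i\ge0$ samples. All $T=\sum_iT_i$ samples are independent with unknown law $p$. We call $(T_i)$ the *allocation*. Each agent must output a predictor with small risk $\mathcal E(f)=\mathbb E_p(y-f(x))^2$. The benchmark is the minimizer $f_{\mathcal H}$ of $\mathcal E$ over the Hilbert space $\mathcal H$ of a kernel $\kappa$.

A *protocol* may depend on the graph, the allocation, the kernel and the constants $\gamma,Q$. It has shared randomness $W$, independent of the data, and a finite list of slots determined by $W$. In slot $t$, agent $v_t$ sends a message $M_t$ to a designated neighbor. The message is a function of $W$, the sender's data and the messages it has received. It is written in a prefix-free code fixed for that slot.

The *cost* is the expected total length of the messages, maximized over the admissible laws $p$. In a *broadcast protocol*, all neighbors hear each message, and it is charged once.

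Let $P(r)$ be the largest number of agents whose pairwise distances exceed $r$, and define
$$\Gamma=\sum_{r=0}^{D-1}P(r).$$
Counting disjoint balls gives $P(r)\le 2N/(r+1)$ for $r<D$. Hence
$$N\le\Gamma\le\min\{N^2,\ 2N(1+\ln D)\}.$$
Complete graphs and square grids have $\Gamma=\Theta(N)$. Paths and cycles have $\Gamma=\Theta(N\log N)$.

## 3. Algorithm Development

To *round* a number to a grid means to move it at random to an adjacent grid point, preserving its mean. The variance is at most a quarter of the squared spacing. Grid vectors are sent as lists of integers. A sign bit and the Elias gamma code of $|q|+1$ describe an integer $q$ in at most $2\log(2+2|q|)$ bits. This combination is also used by Alistarh et al. (2017).

In a rooted tree $\mathcal T$, we write $\mathcal T_v$ for the subtree at $v$ and $s_v$ for its number of vertices.

### 3.1 Sketched random features

Suppose that $\kappa(x,x')=\mathbb E_\omega[\phi(x,\omega)\phi(x',\omega)]$. The agents draw common independent $\omega_1,\dots,\omega_L$ and form
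$$\phi_L(x)=L^{-1/2}(\phi(x,\omega_l))_{l\le L}.$$
For an integer $k\ge1$, set
$$\lambda=k^{-1/\gamma},\qquad L=\lceil1/\lambda\rceil,\qquad a_j=(k/j)^{1/\gamma-1}\quad(1\le j\le k).$$
With a common $k\times L$ standard Gaussian matrix $G$, define
$$\psi^\circ(x)=k^{-1/2}G\phi_L(x),\qquad \psi(x)=\psi^\circ(x)\mathbf 1\{\|\psi^\circ(x)\|^2\le8\}.$$
The *grid of scale $\Delta$* has spacing $\Delta/\sqrt{ka_j}$ in coordinate $j$. It is finer in the early coordinates and does not depend on the data.

### 3.2 Averaging with compensated rounding

Consider an agent that uses $n_i$ samples. For each $j$, it regresses feature $\psi_j$ on the earlier features $\psi_{<j}$:
$$\beta_j=\arg\min_\beta\sum_{t=1}^{n_i}\big(\psi_j(x_t)-\beta^\top\psi_{<j}(x_t)\big)^2+n_i\lambda\|\beta\|^2.$$
Put $b_j=(-\beta_j,1,0,\dots,0)\in\mathbb R^k$.

The map $\mathrm{Round}_\Delta$ processes the coordinates of a vector in the order $j=k,\dots,1$. At step $j$ it draws the increment $\varepsilon_j$ that rounds the current $j$th coordinate to the grid of scale $\Delta$. It then adds $\varepsilon_jb_j$ to the vector. Later steps leave coordinate $j$ unchanged, so the result lies on the grid.

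This is a randomized form of nearest-plane rounding (Babai, 1986). Similar error compensation is used to quantize neural networks (Frantar et al., 2023). The point here is that, after sketching, one grid works for every admissible input distribution.

**Algorithm 1.** The inputs are $k$, a rooted tree $\mathcal T$ in $\mathcal G$, and the number $n_i$ of samples available to each agent of $\mathcal T$. An agent is *active* if $n_i\ge1/(2\lambda)$, and the root must be active. Let $n$ be the total number of samples at active agents.

1. Each active agent computes
$$\theta_i=\arg\min_\theta\sum_{t=1}^{n_i}(y_t-\theta^\top\psi(x_t))^2+n_i\lambda\|\theta\|^2,\qquad z_i=\mathrm{Round}_{1/\sqrt N}\Big(\frac{n_i}{n}\theta_i\Big).$$
The other agents set $z_i=0$.
2. Starting at the leaves, each non-root agent $v$ sends the exact sum $\sum_{i\in\mathcal T_v}z_i$ to its parent.
3. The root computes $\hat\theta=\mathrm{Round}_1(\sum_iz_i)$ and distributes it along a spanning tree of $\mathcal G$. Every agent outputs $\hat f=\hat\theta^\top\psi$.

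### 3.3 Sequential learning with small local samples

Averaging needs enough data at each active agent. The next algorithm has no such requirement. It uses $\phi_L$ directly, with $L=\lceil\sqrt T\rceil$. Let $\mathsf Q_\Delta$ round each coordinate independently with spacing $\Delta/\sqrt L$. Let $R_v(\theta)=\sum_t(y_t-\theta^\top\phi_L(x_t))^2$, summed over the samples of $v$.

**Algorithm 2.** Visit the root of a spanning tree with input $0$. A visit to $v$ with input $g_v$ has three steps.

1. Set $\theta=\theta_v^+:=\arg\min_{\theta'}\{R_v(\theta')+L\|\theta'-g_v\|^2\}$.
2. For each child $c$ in turn, visit $c$ with input $g_c=\mathsf Q_{1/s_c}(\theta)$, and add its reply to $\theta$.
3. Unless $v$ is the root, reply with $\mathsf Q_{1/\sqrt N}(\theta-g_v)$.

Finally, use $W$ to choose one of the $T$ samples uniformly. Its owner repeats step 1 without that sample, applies $\mathsf Q_1$, and distributes the result $\hat\theta$ along the tree. Every agent outputs $\hat f=\hat\theta^\top\phi_L$.

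## 4. Theoretical Guarantees

**Assumption 1.** The kernel has the representation in Section 3.1, with $|\phi|\le\sqrt2$ and $\kappa(x,x)\le1$.

**Assumption 2.** The labels satisfy $y=f_{\mathcal H}(x)+e$, where $\|f_{\mathcal H}\|_{\mathcal H}\le1$, $\mathbb E[e\mid x]=0$ and $\mathbb E[e^2\mid x]\le1$.

**Assumption 3.** For fixed $\gamma\in(0,1]$ and $Q\ge3$, the eigenvalues $\mu_1\ge\mu_2\ge\cdots$ of the kernel integral operator satisfy
$$\sum_i\frac{\mu_i}{\mu_i+t}\le Qt^{-\gamma}\qquad(0<t\le1).$$

**Assumption 4** (lower bounds only). The kernel is shift-invariant on $\mathbb R^d$, equals $1$ on the diagonal, and tends to $0$ as $\|x-x'\|\to\infty$.

A law is *admissible* if it satisfies Assumptions 2 and 3. Its excess risk is $\mathcal E(f)-\mathcal E(f_{\mathcal H})=\|f-f_{\mathcal H}\|^2$. Assumption 3 is automatic for $\gamma=1$.

The Gaussian kernel used by Xu et al. (2021) satisfies Assumptions 1 and 4. Its Hilbert space is dense in $L^2$, so a risk minimizer in $\mathcal H$ is necessarily the regression function.

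### 4.1 Generalization with finitely many bits

**Theorem 1 [Minimax risk].** *Let Assumptions 1–3 hold and let $T\ge N^{1+1/\gamma}$. For every graph and allocation, Algorithm 1 with $k=\lfloor T^{\gamma/(1+\gamma)}\rfloor$ and a suitable spanning tree satisfies*
$$\mathbb E\,\mathcal E(\hat f)-\mathcal E(f_{\mathcal H})\le CT^{-1/(1+\gamma)},\qquad \text{cost}\le C\,\Gamma\,T^{\gamma/(1+\gamma)}.$$

**Proof.** See Appendix A.

**Theorem 2 [Any number of agents].** *Let Assumptions 1 and 2 hold. For every graph, allocation and $T\ge1$, Algorithm 2 on a suitable spanning tree has expected excess risk at most $C/\sqrt T$ and cost at most $C\Gamma\sqrt T$. The constant is absolute.*

**Proof.** See Appendix A.

**Remark 1.** The usual median argument gives bounds with probability $1-\delta$. Run an algorithm independently on $r$ disjoint groups of $\lfloor T/r\rfloor$ samples, with $r\ge15\ln(1/\delta)$ odd. Suppose each run has expected excess risk at most $\epsilon$. By Markov's and Hoeffding's inequalities, with probability $1-\delta$ at least $3r/4$ runs have excess risk at most $16\epsilon$. At every input, at least $r/4$ of these runs err by as much as the pointwise median. The median therefore has excess risk at most $64\epsilon$.

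In particular, Theorem 2 gives risk $O(\sqrt{\ln(2/\delta)/T})$ with $O(\Gamma\sqrt{T\ln(2/\delta)})$ bits.

### 4.2 Optimality and the communication–accuracy tradeoff

**Theorem 3 [Lower bound on every graph].** *Let Assumptions 1 and 4 hold. For every graph, agent $o$ and $T\ge N$, there is an allocation with the following property. For every broadcast protocol of cost at most $B$, some admissible law gives agent $o$ expected excess risk at least*
$$c\min\Big\{\Big(\frac{\Gamma}{TB}\Big)^{1/(1+2\gamma)},\ N^{-1/\gamma}\Big\}.$$

**Proof.** See Appendix B.

Consequently, for each $K$ and all $T\ge C_KN^{1+1/\gamma}$, risk $KT^{-1/(1+\gamma)}$ requires $c_K\Gamma T^{\gamma/(1+\gamma)}$ bits. This matches Theorem 1.

The next result covers the balanced allocations assumed by Xu et al. (2021).

**Theorem 4 [Balanced samples].** *Let Assumptions 1 and 4 hold and fix $K\ge1$. Suppose that $N\ge C_K$, $T\ge N^{2+1/\gamma}$ and $T_i\le11T/N$ for all $i$. Suppose also that at most $h$ agents lie at any one distance from $o$. If a broadcast protocol gives $o$ expected excess risk at most $KT^{-1/(1+\gamma)}$ for all admissible laws, its cost is at least*
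$$c_K\,T^{\gamma/(1+\gamma)}\Big(N+\frac Nh\log\frac Nh\Big).$$

**Proof.** See Appendix B.

Thus Theorem 1 is also optimal for balanced samples on paths, on cycles, and whenever $\Gamma=O(N)$.

To state the full tradeoff, define
$$\mathcal R(B)=\max_{(T_i)}\ \inf_{\text{cost}\le B}\ \sup_{p\text{ admissible}}\ \max_i\ \mathbb E\|\hat f_i-f_{\mathcal H}\|^2.$$
The infimum is over the neighbor-to-neighbor protocols of Section 2.

**Theorem 5 [Every budget].** *Let Assumptions 1 and 4 hold. For every graph, $T\ge N^{2+1/\gamma}$ and $B>0$,*
$$\mathcal R(B)\asymp\min\Big\{1,\ T^{-1/(1+\gamma)}+\Big(\frac{\Gamma}{TB}\Big)^{1/(1+2\gamma)}+\Big(\frac NB\Big)^{1/\gamma}\Big\},$$
*with constants that depend only on $\gamma$ and $Q$.*

**Proof.** See Appendix C.

The three terms come from sampling, from gathering information, and from distributing the predictor. At smaller budgets, the protocol in the proof censors the data outside one subtree.

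**Remark 2.** Theorems 3 and 4 use the cost only through $\sum_tH(M_t\mid W)\le B$, where $H$ is entropy. They therefore apply to finite-precision versions of COKE, once the information carried by silence is counted. With $n_s$ slots and $q$ expected transmissions, silence adds at most $q\log(en_s/q)$ to this entropy.

## 5. Concluding Remarks

The number of bits needed for minimax decentralized kernel regression is the product of the effective dimension $T^{\gamma/(1+\gamma)}$ and the graph quantity $\Gamma$. Not knowing the input distribution costs only a constant factor.

The upper bounds are attained by new algorithms, and we do not claim that COKE attains them. The algorithms use shared randomness, as COKE does for its features, and we have not optimized their number of rounds. For a prescribed allocation on an irregular graph, fewer bits may suffice. The exact cost in that case remains open.

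## Appendix A. Proof of Theorem 1 and Theorem 2

### A.1 Trees and code lengths

For an edge $e$ of a tree $\mathcal T$, let $m_e$ be the size of the smaller component of $\mathcal T-e$. Put $\Lambda(\mathcal T)=\sum_e\log(2m_e)$.

**Lemma 1.** *(a) For any tree $\mathcal T$ in $\mathcal G$ and any root $o$, $\sum_{v\ne o}\log s_v\le\Lambda(\mathcal T)+2N$. (b) Some spanning tree has $\Lambda(\mathcal T)\le C\Gamma$.*

**Proof.** (a) Let the tree have $n$ vertices. The edges whose lower side has more than $n/2$ vertices form a path, say of length $h$. Their values $m_e$ are distinct. Replacing $m_e$ by $s_v$ therefore adds at most $\log(n^h/h!)\le2n$.

(b) The construction uses an idea from light approximate shortest-path trees (Khuller et al., 1995). Put $R_i=2^{2^i}$, let $I$ be the first index with $R_I\ge D$, and set $K_I=\{o\}$. For $i=I-1,\dots,0$, we construct $K_i\supset K_{i+1}$ so that every agent is within distance $R_i$ of $K_i$.

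Take a maximal set containing $o$ whose pairwise distances exceed $R_i$. Every agent is within $R_i$ of this set. Joining its points at distance at most $2R_i+1$ thus gives a connected graph. The set therefore lies in a connected subgraph $Y$ of $\mathcal G$ with $|Y|\le3R_iP(R_i)$.

Inside $Y$, take a maximal set containing $o$ whose pairwise $Y$-distances exceed $R_{i+1}$. Either this set is $\{o\}$, or counting disjoint balls shows that it has at most $2|Y|/R_{i+1}$ points. Join each point to $K_{i+1}$ by a shortest path. Let $K_i$ be the union of these paths, $Y$ and $K_{i+1}$. Then
$$|K_i\setminus K_{i+1}|\le9R_iP(R_i),$$
and every vertex of $K_i$ reaches $K_{i+1}$ in at most $2R_{i+1}$ steps inside $K_i$. The last property also holds for $K_{-1}=\mathcal N$.

Give each vertex of $K_i\setminus K_{i+1}$ a parent along a shortest such path. A path to the root contains at most $2R_{i+1}$ vertices of this layer, so the layer satisfies $\sum s_v\le2R_{i+1}N$. Applying $\ln s\le2\ln R_{i+1}+s/R_{i+1}^2$ in each layer gives
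$$\Lambda(\mathcal T)\le CN+C\sum_{1\le i<I}R_iP(R_i)\ln R_i.$$

Fix $R=R_i<D$ with $i\ge1$, and take $P(R)\ge2$ points at pairwise distances above $R$. From each point, follow a shortest path toward another for $R/4$ steps. For $r\le R/2$, selecting every $(r+1)$st vertex of these paths shows that
$$P(r)\ge \frac{RP(R)}{4(r+1)}.$$
Sum over $\sqrt R\le r\le R/2$. These ranges are disjoint for different $i$, so $\sum_iR_iP(R_i)\ln R_i\le C\Gamma$. ∎

**Lemma 2.** *(a) A vector $z$ on the grid of scale $\Delta$ has code length at most $2k\log(2+2\|z\|/\Delta)+Ck$.*

*(b) Suppose that $\sum_{i\in\mathcal T}\mathbb E\|z_i\|^2\le C$. Suppose that each non-root $v$ sends $\sum_{i\in\mathcal T_v}z_i$, and that this sum lies on the grid of scale $N^{-1/2}$. Then the expected total length is at most $Ck(N+\Lambda(\mathcal T))$.*

**Proof.** The length in (a) is at most $\sum_j2\log(2+2\sqrt k|z_j|/\Delta)+\sum_j\log a_j$. Apply concavity to the first sum. The second equals $(1/\gamma-1)\log(k^k/k!)\le Ck$.

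For (b), put $x_i=\sqrt N\,\mathbb E\|z_i\|$, so that $\sum_ix_i\le CN$. We have
$$\log\Big(1+\sum_{i\in\mathcal T_v}x_i\Big)\le2\log s_v+2s_v^{-2}\sum_{i\in\mathcal T_v}x_i.$$
The ancestors of a vertex have distinct subtree sizes, so their values $s_v^{-2}$ sum to less than $2$. Now sum over $v$ and use (a), Jensen's inequality and Lemma 1(a). ∎

### A.2 Analysis of Algorithm 1

We use the following consequence of the Sherman–Morrison formula. Consider a ridge fit, with its penalty centered anywhere, whose regularized Gram matrix is $A$. Adding a sample with feature vector $\chi$ changes the residual of that sample according to
$$\text{residual before}=(1+\chi^\top A^{-1}\chi)\cdot\text{residual after}.\tag{1}$$
For a function $g$ and a feature map $\chi$, define
$$\mathcal A(g;\chi)=\min_\beta\{\|g-\beta^\top\chi\|^2+\lambda\|\beta\|^2\}.$$
The next lemma uses the exchangeability argument of Mourtada and Rosasco (2022).

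**Lemma 3.** *Let $\chi$ have at most $k$ coordinates and satisfy $\|\chi(x)\|^2\le8$. For $n\ge1/(2\lambda)$ independent inputs, put*
$$A=\sum_t\chi(x_t)\chi(x_t)^\top+n\lambda I,\qquad\hat\beta=A^{-1}\sum_t\chi(x_t)g(x_t).$$
*Then, for a fresh input $x$,*
$$\mathbb E\|g-\hat\beta^\top\chi\|^2\le17^2\mathcal A(g;\chi),\quad\lambda\mathbb E\|\hat\beta\|^2\le\mathcal A(g;\chi),\quad\mathbb E\,\chi(x)^\top A^{-1}\chi(x)\le\frac{17k}n.$$

**Proof.** Add $x$ to the sample and keep the penalty $n\lambda$. The factor in (1) is at most $17$. Comparison with any fixed $\beta$ bounds the expected residual sum of squares of the enlarged fit by $(n+1)\mathcal A(g;\chi)$. Exchangeability gives the first claim. The same comparison for the original fit gives the second.

For the third, put $q=\chi(x)^\top A^{-1}\chi(x)\le16$. The leverage of $x$ in the enlarged fit is $q/(1+q)$. The $n+1$ leverages are exchangeable and sum to at most $k$. ∎

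**Lemma 4.** *In expectation over the features, $\mathbb E\mathcal A(f_{\mathcal H};\psi)\le C\lambda$ and $\mathbb E\mathcal A(\psi_j;\psi_{<j})\le C\lambda a_j$.*

**Proof.** *Step 1: random features.* A function in the unit ball of $\mathcal H$ has the form $\mathbb E_\omega[\alpha(\omega)\phi(\cdot,\omega)]$ with $\mathbb E\alpha^2\le1$ (Bach, 2017). Take this representation of $f_{\mathcal H}$ and put $u=L^{-1/2}(\alpha(\omega_l))_{l\le L}$. Independence gives
$$\mathbb E\|u\|^2\le1,\qquad\mathbb E\|u^\top\phi_L-f_{\mathcal H}\|^2\le2/L.\tag{2}$$

The tail $\tau_r=\sum_{i>r}\mu_i$ is at most $C(r+1)^{1-1/\gamma}$. For $\gamma=1$ this follows from $\sum_i\mu_i\le1$. For $\gamma<1$, Assumption 3 at $t=\mu_i$ gives $\mu_i\le(2Q/i)^{1/\gamma}$.

Let $\Sigma=\mathbb E_x\phi_L\phi_L^\top$, with eigenvalues $\sigma_1\ge\sigma_2\ge\cdots$ and tails $t_r=\sum_{i>r}\sigma_i$. Its nonzero eigenvalues are those of $L^{-1}\sum_l\phi(\cdot,\omega_l)\otimes\phi(\cdot,\omega_l)$. Hence $t_r$ is at most the average squared distance of the functions $\phi(\cdot,\omega_l)$ from the leading $r$-dimensional eigenspace of the kernel. These squared distances are independent, are at most $2$, and have mean $\tau_r$. Expanding the product with $\|u\|^2$ gives
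$$\mathbb Et_r\le\tau_r,\qquad\mathbb E[t_r\|u\|^2]\le\tau_r+2/L.\tag{3}$$

*Step 2: sketching.* We follow the range-finding calculation of Halko et al. (2011). Condition on the $\omega_l$, and write $\|v\|_\Sigma^2=v^\top\Sigma v$. Let $V$ contain the leading $r$ eigenvectors of $\Sigma$, and put $\Pi=VV^\top$. Let $G_q$ consist of the first $q\ge r+2$ rows of $G$.

For a vector $v$ independent of $G_q$, put $Z=G_qV$ and $b=Z(Z^\top Z)^{-1}V^\top v$, with $b=0$ if $r=0$. Then $\Pi G_q^\top b=\Pi v$. The inverse Wishart mean gives $\mathbb E\|b\|^2=\|\Pi v\|^2/(q-r-1)$. Since $G_q(I-\Pi)$ is centered and independent of $Z$,
$$\mathbb E_{G_q}\big[\|G_q^\top b-v\|_\Sigma^2+k\lambda\|b\|^2\big]=\frac{(t_r+k\lambda)\|\Pi v\|^2}{q-r-1}+\|(I-\Pi)v\|_\Sigma^2.\tag{4}$$

*Step 3: the target.* The first claim is trivial for $k=1$. Otherwise take $v=u$, $q=k$, $r=\lfloor k/2\rfloor-1$ and $r'=\lfloor r/2\rfloor$. Since $\sigma_{r+1}\le t_{r'}/(r+1-r')$, the right side of (4) is at most $C(t_{r'}/k+\lambda)\|u\|^2$. Using the coefficient vector $\sqrt k\,b$ together with (2) and (3), we obtain $\mathbb E\mathcal A(f_{\mathcal H};\psi^\circ)\le C\lambda$.

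Because $|f_{\mathcal H}|\le1$, replacing $\psi^\circ$ by $\psi$ adds at most $\Pr(\chi_k^2>4k)\le e^{-k/2}\le C\lambda$.

*Step 4: the features.* For $j\ge4$, let $v$ be row $j$ of $G$, and take $q=j-1$ and $r=\lfloor j/2\rfloor-1$. Then $\mathbb E\|\Pi v\|^2=r\le q-r-1$. Dividing (4) by $k$ gives
$$\mathbb E\mathcal A(\psi_j^\circ;\psi^\circ_{<j})\le\lambda+2\tau_r/k\le C\lambda a_j.$$
For $j\le3$, zero coefficients give the bound $1/k\le C\lambda a_j$. Truncation sets all features to zero together, so it cannot increase this error. ∎

**Lemma 5.** *If $n\ge k/(2\lambda)$, Algorithm 1 has expected excess risk at most $C\lambda$ and cost at most $Ck(N+\Lambda(\mathcal T))$.*

**Proof.** Write $\|\theta\|_\lambda^2=\|\theta^\top\psi\|^2+\lambda\|\theta\|^2$ and $w_i=n_i/n$. Split $\theta_i=\bar\theta_i+\tilde\theta_i$, where $\bar\theta_i$ is the fit to the noiseless labels. Lemmas 3 and 4 give
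$$\mathbb E\|\bar\theta_i^\top\psi-f_{\mathcal H}\|^2\le C\lambda,\qquad\mathbb E\|\bar\theta_i\|^2\le C.$$
By convexity, the same bounds hold for $\sum_iw_i\bar\theta_i$.

Given the features and inputs, the $\tilde\theta_i$ are independent and centered. The covariance of $\tilde\theta_i$ is at most the inverse of agent $i$'s regularized Gram matrix. Lemma 3 therefore gives $\mathbb E\|\tilde\theta_i\|_\lambda^2\le18k/n_i$, and
$$\mathbb E\Big\|\sum_iw_i\tilde\theta_i\Big\|_\lambda^2\le\frac{18k}n\le36\lambda.$$

Lemmas 3 and 4 also give $\mathbb E\|b_j\|_\lambda^2\le C\lambda a_j$ at every active agent. Given all features and data, the rounding increments are martingale differences. Hence the error of $\mathrm{Round}_\Delta$ satisfies
$$\mathbb E\Big\|\sum_j\varepsilon_jb_j\Big\|_\lambda^2\le\sum_j\frac{\Delta^2}{4ka_j}\,\mathbb E\|b_j\|_\lambda^2\le C\lambda\Delta^2,$$
and errors from different calls are orthogonal. There are at most $N$ calls with $\Delta^2=1/N$ and one with $\Delta=1$. This proves the risk bound and shows that $\mathbb E\|\hat\theta\|^2\le C$.

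The same estimates give
$$\mathbb E\|z_i\|^2\le C\Big(w_i^2+\frac{w_ik}{n\lambda}+\frac1N\Big)\le C\Big(w_i+\frac1N\Big).$$
Lemma 2(b) now bounds the cost of step 2. By Lemma 2(a), step 3 costs at most $CkN$. ∎

**Proof of Theorem 1.** Here $k\ge N$ and $T\ge k/\lambda$. Take $n_i=T_i$. The inactive agents hold fewer than $N/(2\lambda)\le k/(2\lambda)$ samples, so $n\ge k/(2\lambda)$. Root the tree of Lemma 1(b) at an active agent and apply Lemma 5. ∎

### A.3 Proof of Theorem 2

Use the tree of Lemma 1(b), and take $u$ as in (2). Let $\Xi_v$ be the sum of the downward rounding errors on the path from the root to $v$. Given the features, these errors are martingale differences. The subtree sizes on the path are distinct, so $\Xi_v$ is centered with covariance at most $I/(2L)$. Therefore
$$\mathbb E\|\Xi_v\|^2\le\tfrac12,\qquad\mathbb E\|(u+\Xi_v)^\top\phi_L-f_{\mathcal H}\|^2\le3/L.\tag{5}$$

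While agent $v$ has control and holds $\theta$, track the vector $z=\theta-\Xi_v$. It starts at $0$ and changes as follows.

- Passing control to a child leaves $z$ unchanged.
- Step 1 at $v$ adds $\delta_v=\theta_v^+-g_v$.
- The reply of $v$ adds its rounding error $\zeta_v$, which is conditionally centered with $\mathbb E\|\zeta_v\|^2\le1/(4N)$.

The objective in step 1 is $2L$-strongly convex. Comparing its minimizer with $u+\Xi_v$ gives, for the value of $z$ before that step,
$$\|z+\delta_v-u\|^2+\|\delta_v\|^2\le\|z-u\|^2+\frac{R_v(u+\Xi_v)-R_v(\theta_v^+)}L.\tag{6}$$

Put $\sigma^2=\mathbb Ee^2\le1$. The data of $v$ are independent of the features, $g_v$ and $\Xi_v$. By (5),
$$\mathbb ER_v(u+\Xi_v)\le T_v(\sigma^2+3/L).$$
Let $\epsilon_t$ be the expected excess risk of the local solution computed without sample $t$. By (1),
$$\mathbb ER_v(\theta_v^+)\ge(1+2/L)^{-2}\sum_{t\text{ at }v}(\sigma^2+\epsilon_t),$$
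and the factor in front is at least $\max\{1/9,1-4/L\}$.

Sum (6) and the variances of the replies up to any stage of the algorithm. This gives
$$\mathbb E\|z-u\|^2+\sum_v\mathbb E\|\delta_v\|^2+\frac1{9L}\sum_t\epsilon_t\le1+\frac{7T}{L^2}+\frac14<9,\tag{7}$$
where the sums cover the agents visited so far. At the end, $T^{-1}\sum_t\epsilon_t\le81L/T$. The final rounding adds at most $1/(2L)$ to the risk. This proves the risk bound.

For the cost, Lemma 2 applies with $k=L$ and all $a_j=1$. By (2), (5) and (7), every input $g_v$ and every local solution has expected norm at most $5$. The downward message to $v$ thus costs at most $CL\log(2s_v)$.

The reply of $v$ equals $\sum_{i\in\mathcal T_v}(\delta_i+\zeta_i)$, so (7) and Lemma 2(b) bound the replies. A solution with one sample omitted is a local solution of the run with that sample deleted and the same $L$. Its expected norm is therefore also at most $5$, and distributing it costs at most $CLN$. By Lemma 1, the total is at most $CL\Gamma$. ∎

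## Appendix B. Proof of Theorem 3 and Theorem 4

### B.1 Information leaving a set of agents

In this subsection we fix $W$, so the broadcast protocol is deterministic. The local datasets $X_v$ are independent and take finitely many values.

For a set $S$, let $\partial S$ consist of its agents that have a neighbor outside $S$. Define the *outside view*
$$V_S=\big(X_{S^c},\ (M_t)_{v_t\in\partial S}\big).$$
Let $V_S^{<t}$ be the same view with only the messages before slot $t$. By induction on slots, $V_S^{<t}$ determines all earlier messages of agents outside $S$. It therefore determines $V_{S'}^{<t}$ whenever $S\subset S'$.

Call $\ell(v)=\operatorname{dist}(o,v)$ the *level* of $v$. A *cell* consists of a set $S$ and a core $A\subset S$, of one of two types.

- A singleton cell has $S=A=\{v\}$ with $v\ne o$.
- For integers $j\ge1$ and $a>4^j$, let $S$ be a connected component of the subgraph induced by $\{v:|\ell(v)-a|\le4^j\}$. Its core is $A=\{v\in S:|\ell(v)-a|\le4^{j-1}\}$. This cell is indexed by $(j,a,S)$ and has *scale* $j$.

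No cell contains $o$.

**Lemma 6.** $\displaystyle\sum_{\text{cells}}I(X_A;V_S)\le3\sum_tH(M_t)$.

**Proof.** Since $X_A$ is independent of $X_{S^c}$, the chain rule gives
$$I(X_A;V_S)=\sum_{t:\,v_t\in\partial S}I(X_A;M_t\mid V_S^{<t}).$$
The singleton cells contribute at most $\sum_tH(M_t)$.

Fix $t$ and put $h(S)=H(M_t\mid V_S^{<t})$. This function is increasing in $S$ and lies in $[0,H(M_t)]$. If $S'\subset S\setminus A$, then $V_{S'}^{<t}$ determines $(X_A,V_S^{<t})$. Hence
$$I(X_A;M_t\mid V_S^{<t})\le h(S)-h(S').$$

Let $b=\ell(v_t)$. If a cell of scale $j$ has $v_t\in\partial S$, then $a=b-4^j$ or $a=b+4^j$. In the first case, $S$ is the component $S_j$ of $v_t$ in the levels $[b-2\cdot4^j,b]$. Its core lies at levels at most $b-3\cdot4^{j-1}$, so $S_{j-1}\subset S_j\setminus A$.

These cells contribute at most $\sum_{j\ge1}(h(S_j)-h(S_{j-1}))\le H(M_t)$. The second case is symmetric. ∎

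**Lemma 7.** *Let $S$ and $S'$ be disjoint. Let $s$ and $s'$ be centered vector functions of $X_S$ and $X_{S'}$, respectively. Then $\bar s=\mathbb E[s\mid V_S]$ and $\bar s'=\mathbb E[s'\mid V_{S'}]$ satisfy $\mathbb E\langle\bar s,\bar s'\rangle=0$.*

**Proof.** Let $Y$ list all messages sent by endpoints of edges between $S$ and $S^c$. Each side can check a proposed value of $Y$ by simulating its own agents with the proposed incoming messages. The value occurs exactly when both checks succeed. Thus $X_S$ and $X_{S^c}$ are independent given $Y$.

The view $V_S$ is equivalent to $(X_{S^c},Y)$, so $\bar s$ is a function of $Y$. Each sender in $Y$ lies outside $S'$ or in $\partial S'$. Hence $V_{S'}$ determines $\bar s$. Also, $V_S$ determines $s'$. It follows that
$$\mathbb E\langle\bar s,\bar s'\rangle=\mathbb E\langle\bar s,s'\rangle=\mathbb E\langle s,s'\rangle=0.\qquad∎$$

### B.2 A hard family of laws

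Fix an integer $m\ge1$, and put $\mu=m^{-1/\gamma}$ and $\delta=1/(2\sqrt m)$. By Assumption 4, there are points $x^0,\dots,x^m$ whose kernel matrix lies between $I/2$ and $2I$.

For $\theta\in[-\delta,\delta]^m$, define $p_\theta$ as follows. Each $x^j$ with $j\ge1$ has probability $\mu$ and a label in $\{-1,1\}$ with mean $\theta_j$. The remaining probability is at $(x^0,0)$.

The kernel interpolant of the label means has squared norm at most $2\|\theta\|^2\le1$. The sum in Assumption 3 is at most $1+m\min\{1,2\mu/t\}\le3t^{-\gamma}$. Thus $p_\theta$ is admissible.

The score of one sample is zero at $x^0$. At $x^j$ it has the single nonzero coordinate $y/(1+y\theta_j)$, whose absolute value is at most $2$. Let $s$ be the total score, and let $O$ consist of the data and received messages of $o$. The Fisher information available to $o$ has trace at most
$$F=\sup_\theta\mathbb E_\theta\big\|\mathbb E_\theta[s\mid O,W]\big\|^2.$$

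We use the van Trees inequality (Gill and Levit, 1995). Under the prior density $\delta^{-1}\cos^2(\pi t/(2\delta))$ on $[-\delta,\delta]$, it bounds the Bayes squared error of a scalar parameter below by $1/(\bar I+\pi^2/\delta^2)$. Here $\bar I$ is the prior mean of the Fisher information.

Apply it to each coordinate, conditioning on $W$ and the other coordinates. Jensen's inequality and $4\pi^2<40$ give
$$\sup_\theta\mathbb E_\theta\|\hat f_o-f_{\mathcal H}\|^2\ge\frac{\mu m^2}{F+40m^2}.\tag{8}$$

**Lemma 8.** *Let $s$ be a sum of the scores of $n$ independent samples $X$, with fixed weights in $[0,1]$. For any random variable $V$,*
$$\mathbb E\|\mathbb E[s\mid V]\|^2\le16n\mu\,I(X;V)+4m.$$

**Proof.** Put $b=n\mu$ and $z=\mathbb E[s\mid V]$. If $b\le1$, then $\mathbb E\|s\|^2\le4m$, which suffices.

Suppose that $b>1$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
$$\ln\mathbb Ee^{\langle\eta,s\rangle}\le4b\|\eta\|^2\qquad\text{whenever }\|\eta\|_\infty\le1/2.$$
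By the variational formula for relative entropy, $\langle\eta,z\rangle-4b\|\eta\|^2\le\mathrm{KL}(P_{X\mid V}\|P_X)$ for all such $\eta$. Choose $\eta_j=z_j\mathbf 1\{|z_j|\le4b\}/(8b)$ and average over $V$. This gives
$$\sum_j\mathbb E\big[z_j^2\mathbf 1\{|z_j|\le4b\}\big]\le16b\,I(X;V).$$
For the remaining part, $\mathbb Ez_j^4\le\mathbb Es_j^4\le48b^2+16b\le64b^2$. Hence $\mathbb E[z_j^2\mathbf 1\{|z_j|>4b\}]\le4$. ∎

Write $T(A)=\sum_{v\in A}T_v$. For a random family $\mathcal F$ of cells, put $p_c=\Pr(c\in\mathcal F)$. The *coverage* of $v$ is $q_v=\sum_{c:\,v\in A_c}p_c$.

**Lemma 9.** *Suppose that the sets $S_c$, $c\in\mathcal F$, are always disjoint. Suppose also that $q_v\ge q>0$ on a set $U$, and that $p_cT(A_c\cap U)\le\beta$ for every cell. Then every broadcast protocol of cost at most $B$ satisfies*
$$F\le8m\mu\,T(U^c)+q^{-2}(96\mu\beta B+8mN).$$

**Proof.** Fix $\theta$ and $W$. Let $s^v$ be the total score of agent $v$, and put $s^c=\sum_{v\in A_c\cap U}(q/q_v)s^v$. Then
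$$q\sum_{v\in U}s^v=\mathbb E_{\mathcal F}\sum_{c\in\mathcal F}s^c.$$
Each $V_{S_c}$ determines $O$. When conditioning on $O$, we may therefore replace $s^c$ by $\mathbb E[s^c\mid V_{S_c}]$. Jensen's inequality and Lemmas 7, 8 and 6 give
$$q^2\,\mathbb E\Big\|\mathbb E\Big[\sum_{v\in U}s^v\,\Big|\,O\Big]\Big\|^2\le\sum_cp_c\,\mathbb E\|\mathbb E[s^c\mid V_{S_c}]\|^2\le48\mu\beta\sum_tH(M_t)+4mN.$$
The last step also uses $\sum_cp_c\le N$.

The scores outside $U$ have total second moment at most $4m\mu T(U^c)$. Combine the two parts with $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$, and average over $W$. Prefix-free coding gives $\sum_tH(M_t\mid W)\le B$. ∎

### B.3 A hard allocation on every graph

For $j\ge0$, let $C_j(x)$ be the component of $x$ in the subgraph induced by $\{v:|\ell(v)-\ell(x)|\le4^j\}$. Number the agents. Let $\mathcal J$ consist of the pairs $(x,j)$ such that $j\ge1$, $\ell(x)>4^j$, and $x$ is the lowest-numbered agent of its level in $C_{j+1}(x)$.

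The definition has three consequences.

1. The pair $(x,j)$ determines the cell $(j,\ell(x),C_j(x))$, whose core contains $C_{j-1}(x)$. Distinct pairs determine distinct cells.
2. For each $x$, the indices $j$ that occur form an interval $1,\dots,J(x)$, possibly empty.
3. For fixed $j$, each agent lies in at most $2\cdot4^{j+1}+1\le9\cdot4^j$ of the sets $C_{j+1}(x)$ with $(x,j)\in\mathcal J$. Indeed, it lies in at most one for each value of $\ell(x)$.

**Lemma 10.** $\Gamma\le C(N+|\mathcal J|)$.

**Proof.** Fix $j\ge1$ with $\rho=16^j<D$. Take $P(\rho)\ge2$ agents at pairwise distances above $\rho$. At most one has level at most $\rho/2$. From each of the others, follow a shortest path toward $o$ for $\rho/4$ steps.

This produces at least $\rho P(\rho)/8$ vertices, all at levels above $4^j$. Vertices from different paths are more than $\rho/2$ apart. Assign each vertex $z$ to the pair $(x,j)\in\mathcal J$ with $\ell(x)=\ell(z)$ and $C_{j+1}(x)=C_{j+1}(z)$.

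If several vertices are assigned to one pair, they come from different paths. Their balls of radius $\rho/4$ are disjoint. Each ball contains at least $\rho/4$ vertices of the connected set $C_{j+1}(x)$. Thus a pair receives at most $1+4|C_{j+1}(x)|/\rho$ vertices.

Let $n_j$ be the number of pairs of scale $j$. Property 3 gives
$$16^jP(16^j)\le8n_j+288\cdot4^{-j}N.$$
Since $P$ is nonincreasing, $\Gamma\le16N+15\sum_{j\ge1:\,16^j<D}16^jP(16^j)$. The lemma follows. ∎

**Lemma 11.** *For $T\ge N$, there are an allocation, a set $U$ and a random family satisfying the hypotheses of Lemma 9 with $T(U^c)=0$, $q\ge c$ and $\beta\le CT/\Gamma$.*

**Proof.** If $|\mathcal J|\le N$, take all singleton cells and divide the samples evenly over $U=\mathcal N\setminus\{o\}$. Lemma 10 gives the claim. Assume from now on that $|\mathcal J|>N$.

*Step 1: weights.* Let the probability measure $\nu$ on $\mathcal N$ maximize $\sum_{(x,j)\in\mathcal J}\ln\nu(C_{j+1}(x))$. Differentiating toward the point mass at $v$ gives
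$$\sum_{(x,j):\,v\in C_{j+1}(x)}\frac1{\nu(C_{j+1}(x))}\le|\mathcal J|.$$
Let $w$ be the average of $\nu$ and the uniform measure. Define
$$\tilde p_{x,j}=\frac1{4|\mathcal J|\,w(C_{j+1}(x))}.$$
For every $v$, the numbers $\tilde p_{x,j}$ with $v\in C_{j+1}(x)$ sum to at most $1/2$.

*Step 2: disjoint cells.* Mark each pair independently with probability $\tilde p_{x,j}$. Keep a marked pair $(x,j)$ unless another marked pair $(x',j')$ has $j'\ge j$ and $C_{j'}(x')\cap C_j(x)\ne\emptyset$. The kept cells are disjoint.

In such a conflict, the union of the two sets is connected, and its levels are within $3\cdot4^{j'}$ of $\ell(x')$. Hence $x\in C_{j'+1}(x')$. Step 1 and a union bound show that the cell $c$ of $(x,j)$ is kept with probability $p_c\in[\tilde p_{x,j}/2,\tilde p_{x,j}]$. In particular,
$$p_c\,w(A_c)\le\frac1{4|\mathcal J|}.\tag{9}$$

*Step 3: coverage.* Every agent has $w$-mass at least $1/(2N)$. Telescope in $j$, apply $\ln y\le J\ln8+y/8^J$, and use property 3:
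$$\begin{aligned}
\sum_{(x,j)\in\mathcal J}\ln\frac{w(C_{j+1}(x))}{w(C_{j-1}(x))}
&\le2\sum_{x:\,J(x)\ge1}\ln\big(2N\,w(C_{J(x)+1}(x))\big)\\
&\le2|\mathcal J|\ln8+4N\sum_{J\ge1}\frac{9\cdot4^J}{8^J}\le41|\mathcal J|.
\end{aligned}$$
Jensen's inequality now gives
$$\sum_vw(v)q_v=\sum_cp_cw(A_c)\ge\frac1{8|\mathcal J|}\sum_{(x,j)\in\mathcal J}\frac{w(C_{j-1}(x))}{w(C_{j+1}(x))}\ge\frac{e^{-41}}8.$$
Put $q=e^{-41}/16$ and $U=\{v:q_v\ge q\}$. Disjointness gives $q_v\le1$, so $w(U)\ge q$.

*Step 4: allocation.* For $v\in U$, round $Tw(v)/w(U)$ up or down so that the total is $T$. Give the other agents no samples. Since $T\ge N$ and $w(v)\ge1/(2N)$, we have $T_v\le CTw(v)$. By (9) and Lemma 10, we may take $\beta=CT/\Gamma$. ∎

**Proof of Theorem 3.** For the allocation of Lemma 11, Lemma 9 gives $F\le C(\mu TB/\Gamma+mN)$. Choose
$$m=\Big\lceil\max\big\{(TB/\Gamma)^{\gamma/(1+2\gamma)},\,N\big\}\Big\rceil.$$
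Then $F\le Cm^2$. By (8), the risk is at least $cm^{-1/\gamma}$. ∎

**Proof of Theorem 4.** Take $m=\lfloor(80K)^{-\gamma}T^{\gamma/(1+\gamma)}\rfloor$. The assumed risk bound and (8) imply $F\ge40m^2$. Also $m\mu T\le C_Km^2$, and $N/m$ tends to zero as $N$ grows.

Consider any family in Lemma 9 with $q\ge1/4$ and with $T(U^c)/T$ sufficiently small in terms of $K$. The lemma then forces $\mu\beta B\ge cm^2$, so
$$B\ge c_K\,mT/\beta.\tag{10}$$
The family of all singleton cells has $T(U^c)\le11T/N$ and $\beta\le11T/N$. This gives $B\ge c_KmN$, which proves the theorem if $N/h$ is bounded in terms of $K$.

Otherwise put $J=\lfloor\log_{16}(N/h)\rfloor$. Choose $j$ uniformly from $\{1,\dots,J\}$, and choose a uniform residue modulo $2\cdot4^j+1$. Take all cells of scale $j$ whose central level $a$ has that residue. These cells are disjoint.

Each agent in $U=\{v:\ell(v)>2\cdot4^J\}$ has coverage at least $1/4$. Counting agents by level gives
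$$\frac{T(U^c)}T\le33\sqrt{h/N},\qquad\beta\le\frac{11Th}{NJ}.$$
Now (10) gives $B\ge c_Km(N/h)\log(N/h)$. ∎

## Appendix C. Proof of Theorem 5

**Upper bound.** We claim that each integer $1\le k\le T^{\gamma/(1+\gamma)}$ permits risk $Ck^{-1/\gamma}$ at cost at most
$$Ck\big(N+\Gamma k^{1+1/\gamma}/T\big).\tag{11}$$

If $k\le N$, some agent holds at least $T/N\ge k/\lambda$ samples. Apply Lemma 5 to the tree consisting of that agent alone.

If $k>N$, take a depth-first walk around the tree of Lemma 1(b). Order the samples by the first visit to their owners. Cut this list into $\lfloor T/\lceil k/\lambda\rceil\rfloor\ge T\lambda/(4k)$ consecutive blocks of $\lceil k/\lambda\rceil$ samples.

For each block, the part of the walk between the first visits to its first and last owners spans a subtree. Each edge belongs to at most two of these subtrees. Passing to a subtree cannot increase $m_e$. Hence one subtree has $\Lambda\le C\Gamma k/(T\lambda)$.

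Use only the samples of that block. Inactive agents hold fewer than $k/(2\lambda)$ of them. Root the subtree at an active agent and apply Lemma 5 to obtain (11).

Finally, take $k$ to be the integer part of
$$c\min\big\{T^{\gamma/(1+\gamma)},\ (TB/\Gamma)^{\gamma/(1+2\gamma)},\ B/N\big\},$$
with $c$ small enough that (11) is at most $B$. If this integer is zero, every agent outputs the zero function, whose excess risk is at most $1$.

**Lower bound.** It suffices to treat the three terms separately, each capped at $1$.

For the first term, every protocol has $F\le4m\mu T$. Apply (8) with $m=\lceil T^{\gamma/(1+\gamma)}\rceil$.

For the third term, give all samples to one agent. Take $m=\lfloor8B/N\rfloor+1$ and draw $\theta$ uniformly from $\{-\delta,\delta\}^m$. Some other agent receives at most $2B/N\le m/4$ bits in expectation. The signs of $\theta$ are independent, so this agent has at most $1/4$ bit of information per sign on average.

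By Fano's inequality, its average probability of a sign error is at least $1/5$. Its excess risk is therefore at least
$$\mu m\delta^2/5=\mu/20\ge c\min\{1,(N/B)^{1/\gamma}\}.$$

For the second term, put $m_0=(TB/\Gamma)^{\gamma/(1+2\gamma)}$, so that the term equals $m_0^{-1/\gamma}$. If $m_0\ge N$, Theorem 3 gives the bound. If $m_0<N$, the condition $T\ge N^{2+1/\gamma}$ forces $B<\Gamma$, and
$$m_0\ge N(B/\Gamma)^{\gamma/(1+2\gamma)}\ge NB/\Gamma\ge B/N.$$
In this case the second term is at most the third. ∎
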